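# INTERSECTION PATTERNS OF CONVEX SETS IN NONPOSITIVELY CURVED SPACES OF FINITE RANK

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Our purpose is to show that the intersections of finitely many convex sets in a nonpositively curved space are governed, up to a bounded error, by the rank of the space rather than by its dimension. We work in metric spaces with a conical bicombing, which include all CAT(0) spaces and all normed spaces. The rank is, roughly, the largest dimension in which the space contains arbitrarily large, nearly flat balls. It is 1 for hyperbolic space of any dimension, and $n$ for the $n(n+1)/2$-dimensional space of positive definite matrices.

The main theorem concerns any $m$ convex sets in such a space $X$ of finite rank $r$. They can be enlarged by a common distance, bounded in terms of $X$ and $m$ alone, so that their nerve becomes $r$-Leray. (This is the homological property behind much of the combinatorics of convex sets in $R^r$; see [2], [13].) The sets may be unbounded, and their various intersections may lie arbitrarily far apart.

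Helly's theorem is known in CAT(0) spaces with the dimension in its usual role [17], [12]. In Gromov hyperbolic spaces, the case of rank one, Chepoi, Dragan and Vaxès [8] have proved intersection and piercing theorems with bounded error. In higher rank, a passage to asymptotic cones leaves an error which is a small fraction of the diameter of the configuration, as in the version of Jung's theorem due to Caprace and Lytchak [7]. Bounded errors have been obtained by Kleiner and Lang [18] for simplices with quasi-isometrically embedded facets and for cycles of controlled volume growth, and by Islam and Rago [11] for projective simplices in certain convex domains. Arbitrary convex sets come with no such control. A linear isoperimetric inequality is not available either, since Stadler [20] has shown that it can fail under our hypotheses.

Our method is to factor a homology class of the nerve into a part which is visible at bounded distance and a part which is spread over much greater distances. The second part is handled by induction. Both the question and this separation were suggested by Rockafellar's treatment [19] of Helly's theorem for unbounded sets. There, failure to intersect is measured by distance functions, and the directions of unboundedness are split off before compactness is used.

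From the main theorem we deduce, for finite collections, versions of Lovász's colorful Helly theorem [4], the fractional Helly theorem of Katchalski and Liu [15], and the $(p,q)$-theorem of Alon and Kleitman [3]. Each holds with the number $r+1$, which cannot be lowered, and with an error depending only on $X$. We also obtain weak $\epsilon$-nets, a Tverberg theorem for a prime number of parts (with an error depending also on that number), and consequences for systems of Lipschitz convex inequalities. The errors are not estimated numerically.

**2. Intersection theorem.** Throughout, a *space* is a non-empty metric space $X$ together with a *conical bicombing* [9]. This is a choice of constant-speed geodesics $t\mapsto\sigma(x,y,t)$, $0\le t\le1$, from $x$ to $y$, such that

$$d(\sigma(x,y,t),\sigma(x',y',t))\le(1-t)\,d(x,x')+t\,d(y,y').\tag{2.1}$$

Neither completeness nor local compactness is assumed. A set is *convex* if it contains every $\sigma(x,y,t)$ along with $x$ and $y$. The *hull* of a set is the smallest convex set containing it. A real function $f$ is *convex* if $f(\sigma(x,y,t))\le(1-t)f(x)+tf(y)$.

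By (2.1), the distance from a non-empty convex set $C$ is a convex function. Hence the *$t$-neighborhood*

$$C^t=\{x\in X\mid d(x,C)\le t\}$$

is convex, and so are all balls. We set $d(x,\emptyset)=\infty$. A non-empty convex subset of $X$ is itself a space. The phrase "every $k$ of the sets" always includes fewer than $k$.

DEFINITION 1. The *rank* of $X$ is the supremum of the integers $k$ for which some norm $|\cdot|$ on $R^k$ has the following property. For each $\epsilon>0$ there are arbitrarily large $\Lambda$ and maps $g$ from the unit ball into $X$ with

$$\big|\,\Lambda^{-1}d(g(s),g(s'))-|s-s'|\,\big|\le\epsilon\quad\text{for all } s,s'.\tag{2.2}$$

This is Wenger's asymptotic rank. It is invariant under quasi-isometries [21].

EXAMPLE 1. In a CAT(0) space the unique geodesics satisfy (2.1), and convexity has its ordinary meaning. For complete CAT(0) spaces the rank is the telescopic dimension of [7]. If the space is also proper and cocompact, the rank is the largest dimension of a flat. (See [17; Theorems A and C].) In particular, for symmetric spaces of non-compact type it is the usual rank.

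DEFINITION 2. The *nerve* of $C_1,\dots,C_m$ is the simplicial complex consisting of all $F\subseteq\{1,\dots,m\}$ with $\bigcap_{i\in F}C_i\ne\emptyset$. Every complex is understood to contain the empty face. A complex is *$r$-Leray* if each of its induced subcomplexes has zero reduced homology in all degrees $\ge r$. Coefficients are taken in an arbitrary field.

We can now state the main result.

THEOREM 1. *Let $X$ have rank at most $r$. For each $m$ there is a number $E(m)>0$, depending only on $X$ and $m$, with the following property. Given $m$ or fewer convex sets in $X$, there is some $t$ with $0\le t\le E(m)$ for which the nerve of their $t$-neighborhoods is $r$-Leray. The same $E(m)$ serves for every non-empty convex subset of $X$, regarded as a space.*

The proof occupies the next section.

EXAMPLE 2. The enlargement cannot be omitted. Hyperbolic $n$-space has rank 1, but the nerve of the facets of an $n$-simplex is an $(n-1)$-sphere. Nor can $E(m)$ be independent of $m$. In the hyperbolic plane, cover a circle of length $m$ by $m$ unit discs centered on it. Their $t$-neighborhoods surround the center without covering it until $t$ is of order $\log m$.

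The hypothesis on the rank is necessary, in a strong sense.

THEOREM 2. *Let $X$ have rank at least $k\ge1$. For every $m>k$ and $R>0$ there are $m$ convex sets in $X$ such that every $k$ of them meet, while no point is within $R$ of $k+1$ of them.*

*Proof.* Take a norm on $R^k$ as in Definition 1. It is differentiable almost everywhere, and its derivatives cannot all annihilate one non-zero vector. Hence there are unit vectors $v_1,\dots,v_k$ at which it has linearly independent derivatives $\xi_1,\dots,\xi_k$. For $g$ as in (2.2), put $f_j^\pm(x)=\Lambda^{-1}d(x,g(\mp v_j))-1$. These functions are convex, and

$$f_j^++f_j^-\ge-\epsilon\ \text{ on }X,\qquad f_j^\pm(g(s))\le\pm\xi_j(s)+o(|s|)+\epsilon .$$

For $\delta>0$ and $i=1,\dots,m$, let

$$P_i^\pm=\sum_{j=1}^k i^{j-1}f_j^\pm\mp\delta i^k,\qquad C_i=\Big\{x\ \Big|\ \max(P_i^+(x),P_i^-(x))\le\frac{\delta}{2k+2}\Big\}.$$

For any $k$ values of $i$, the Vandermonde system $\sum_j i^{j-1}\xi_j(s)=\delta i^k$ has a solution with $|s|=O(\delta)$. If first $\delta$ and then $\epsilon$ are taken small enough, $g(s)$ lies in the corresponding $k$ sets.

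Put $A=\sum_j m^{j-1}$. If $d(x,C_i)\le R$, then $P_i^++P_i^-\ge-A\epsilon$ gives

$$|P_i^+(x)|\le\frac{\delta}{2k+2}+A\epsilon+\frac{AR}{\Lambda}<\frac{\delta}{k+1},$$

provided $\epsilon$ is small and $\Lambda$ is large. But $P_i^+(x)$ is a polynomial of degree $k$ in $i$ with leading coefficient $-\delta$. By Lagrange interpolation, the last inequality cannot hold at $k+1$ distinct integers.

Taking $k=r+1$, we see that the conclusion of Theorem 1 characterizes the spaces of rank at most $r$. The same is true of the conclusions of Theorems 3, 4(a) and 4(c) below.

**3. Proof of intersection theorem.** The argument consists of six lemmas. In this section $R^k$ carries the maximum norm $\|\cdot\|$.

DEFINITION 3. A *$k$-block of size $\rho>0$ and distortion $L\ge1$* is a pair of $L$-Lipschitz maps $G:[-\rho,\rho]^k\to X$ and $\psi:X\to R^k$ such that $\|\psi(G(s))-s\|\le\rho/4$ for all $s$. Its *points* are the values of $G$.

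A single point is a 0-block of every size. Replacing $G(s)$ by $G(s/\lambda)$ and $\psi$ by $\lambda\psi$, where $\lambda\ge1$, multiplies both size and distortion by $\lambda$. A block in a subset of $X$ is also a block in $X$, because each coordinate of $\psi$ extends with the same Lipschitz constant.

LEMMA 1. *Let $P$ be a finite subcomplex of the unit cubical grid of $R^n$. Suppose its vertices are mapped into $X$ so that the ends of each edge go to points at most $\ell$ apart. Then the map extends continuously to $P$ so that, on each cube, it is $\ell$-Lipschitz in each variable and takes values in the hull of the images of that cube's vertices.*

*Proof.* We use induction on the dimension of a cube. Write its points as $(u,t)$, where $t\in[0,1]$ is the last coordinate which varies on it, and set $H(u,t)=\sigma(H(u,0),H(u,1),t)$. This agrees with the definition on every face and has values in the required hull. By (2.1), moving each vertex image by at most $\ell$ moves the extension by at most $\ell$. Hence $d(H(u,0),H(u,1))\le\ell$, which gives the Lipschitz bound in $t$. The bounds in the other variables follow from (2.1) and induction.

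LEMMA 2. *Given $k\ge1$, $L\ge1$ and $c>0$, there is an $L'$, independent of $X$, with the following property. Let $H:[0,1]^k\to X$ and $\varphi:X\to R^k$ be $L$-Lipschitz, and let $A\subseteq[0,1]^k$ be a compact set with $\operatorname{vol}\varphi(H(A))\ge c$. Then there is a $k$-block of size 1 and distortion $L'$ whose points are at distance less than $c$ from $H(A)$.*

*Proof.* Otherwise there are data $X_n,H_n,\varphi_n,A_n$ for which $L'=n$ fails. After translating $\varphi_n$ and passing to a subsequence, $u_n=\varphi_nH_n$ converges uniformly to a Lipschitz map $u$, and $A_n$ converges in Hausdorff distance to a compact set $A$. Every neighborhood of $u(A)$ eventually contains $u_n(A_n)$, so $\operatorname{vol}u(A)\ge c$.

By Rademacher's theorem and the area formula, $u$ has an invertible derivative $J$ at some $s_0\in A$ interior to the cube. Fix $\rho<c/(2L)$ so small that, for $\|s\|\le\rho$, the point $s_0+s$ lies in the cube and

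$$\|J^{-1}(u(s_0+s)-u(s_0))-s\|\le\rho/8 .$$

For large $n$, the maps $G(s)=H_n(s_0+s)$ and $\psi=J^{-1}(\varphi_n-u(s_0))$ form a block of size $\rho$ in the required position. Its distortion is bounded independently of $n$. Enlarging its size to 1 gives a contradiction.

LEMMA 3. *If $X$ contains $k$-blocks of fixed distortion $L$ and arbitrarily large size, its rank is at least $k$.*

*Proof.* Let $(G_n,\psi_n)$ have size $\rho_n\to\infty$. On $[-1,1]^k$ put

$$d_n(s,s')=\rho_n^{-1}d(G_n(\rho_ns),G_n(\rho_ns')),\qquad u_n(s)=\rho_n^{-1}\psi_nG_n(\rho_ns).$$

Along a subsequence these converge uniformly to a pseudometric $d_\infty$ and a map $u$, with

$$\|u(s)-u(s')\|\le L\,d_\infty(s,s')\le L^2\|s-s'\|,\qquad\|u(s)-s\|\le\tfrac14 .\tag{3.1}$$

By Brouwer's theorem the image of $u$ has interior points. Thus $u$ has an invertible derivative on a set of positive measure.

Kirchheim's differentiability theorem for Lipschitz maps into metric spaces [16; Theorem 2] provides, for almost every $s_0$, a seminorm $|\cdot|$ with

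$$d_\infty(s,s')=|s-s'|+o(\|s-s_0\|+\|s'-s_0\|).$$

Choose such an interior point $s_0$ at which the derivative of $u$ is invertible. By (3.1), the seminorm is then a norm. For small $\tau$ and all large $n$, the map $g(s)=G_n(\rho_n(s_0+\tau s))$ satisfies (2.2) with $\Lambda=\tau\rho_n$.

For a complex $N$, write $h_j(N)=\tilde H_{j-1}(N)$. This is the homology of the augmented chain complex when faces are graded by their number of vertices. In particular, $h_0(N)\ne0$ exactly when $N=\{\emptyset\}$. The next lemma supplies the factorization mentioned in the introduction.

LEMMA 4. *Let $\mathcal P$ be a collection of subcomplexes of a finite complex $N$, which covers $N$ and is closed under passage to subcomplexes. For $Q\in\mathcal P$, let $N_Q$ be the complex whose faces are the sets $A\subseteq N\setminus Q$ such that $Q\cup A$ is contained in a member of $\mathcal P$. If $h_k(N)\ne0$, there are $Q\in\mathcal P$ and $a,b\ge0$ with*

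$$a+b=k,\qquad h_a(Q)\ne0,\qquad h_b(N_Q)\ne0 .$$

*Proof.* Form the double complex with basis $(Q_0,\dots,Q_p;F)$ in degree $p+|F|$, where $Q_0\subsetneq\dots\subsetneq Q_p$ belong to $\mathcal P$ and $F\in Q_0$. One differential is the alternating sum of the deletions of the $Q_i$, taken to be zero when $p=0$. The other is the boundary of $F$.

For fixed $F$, the members of $\mathcal P$ containing $F$ have a least element, so their order complex is a cone. Taking homology with respect to the first differential therefore leaves just the augmented chain complex of $N$. The total homology is thus $h_*(N)$.

Now filter the total complex by the number of faces of $Q_0$. The associated graded complex is a direct sum over $Q\in\mathcal P$. The summand for $Q$ is the tensor product of the augmented chain complexes of $Q$ and of $\Delta_Q$, the order complex of the members of $\mathcal P$ strictly containing $Q$. Some summand has homology in degree $k$. By the Künneth formula, $h_a(Q)\ne0$ and $h_b(\Delta_Q)\ne0$ for some $a+b=k$.

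For each $F\in N\setminus Q$, take the subcomplex of $\Delta_Q$ spanned by the members containing $F$. These subcomplexes cover $\Delta_Q$. Their non-empty intersections are cones, and their nerve is $N_Q$. The nerve theorem gives $h_b(N_Q)\cong h_b(\Delta_Q)$.

Given convex sets $C_1,\dots,C_m$, we shall write

$$C_F(y)=\bigcap_{i\in F}C_i^{\,y},\qquad C_\emptyset(y)=X .$$

LEMMA 5. *Given $m$, $k$, $L\ge1$ and $\eta>0$, there is an $L'$, independent of $X$, with the following property. Let $C_1,\dots,C_m$ be convex, let $y\ge\eta$, and let $Q$ be a complex of subsets of $\{1,\dots,m\}$ with $h_a(Q)\ne0$, where $1\le a\le k$. Put $b=k-a$. Suppose there is a $b$-block $(G,\psi)$ of distortion $L$ and size $\rho\ge12L$ whose points $x$ all satisfy*

$$d(x,C_F(y))\le1\ \text{ for }F\in Q,\qquad d(x,C_F(y+\eta))>3\ \text{ for }F\notin Q.\tag{3.2}$$

*Then there is a $k$-block of size 1 and distortion $L'$ which misses every $C_i$.*

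*Proof.* Divide $B=[-\rho,\rho]^b$ into equal cubes of side between $1/(2L)$ and $1/L$. Consider the cubical complexes

$$K=\{t\in[0,1]^m\mid\operatorname{supp}t\in Q\},\qquad K_0=\{t\in K\mid t_i=1\text{ for some }i\}.$$

The first is star-shaped, and radial projection identifies the second with the polyhedron of $Q$. Hence $H_a(K,K_0)\ne0$. Denote the $j$-skeleton of $K$ by $K^{(j)}$.

The vertices of $B\times K$ are pairs $(s,1_F)$ with $F\in Q$. Send each to a point of $C_F(y)$ within 2 of $G(s)$. Extend this by Lemma 1 to $H:B\times K\to X$, identifying each cell with a unit cube. On each $k$-cell, $H$ is $5k$-Lipschitz. Since balls and the sets $C_i^{\,y}$ are convex,

$$d(H(s,t),G(s))\le3,\qquad H(s,t)\in C_i^{\,y}\ \text{ when }t_i=1.\tag{3.3}$$

In particular,

$$\|\psi H(s,t)-s\|\le3L+\rho/4\le\rho/2.\tag{3.4}$$

Define $\chi=(\chi_1,\dots,\chi_m)$ by

$$\chi_i(x)=\min\{1,\max\{0,(y+\eta-d(x,C_i))/\eta\}\}.$$

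If $F$ is the support of $\chi H(s,t)$, then $H(s,t)\in C_F(y+\eta)$, and so $F\in Q$ by (3.2) and (3.3). Thus $\chi H$ takes values in $K$. Moreover $\chi_iH(s,t)=1$ when $t_i=1$.

Let $A$ be the compact set of all $z\in B\times K^{(a)}$ such that $d(H(z),C_i)\ge\eta$ for every $i$. We claim:

(3.5) *For every $v\in R^b$ with $\|v\|\le\rho/4$ and every $e\in(0,1)^m$, there is some $z\in A$ such that $\psi H(z)=v$ and $\chi_iH(z)=e_i$ for at least $a$ indices $i$.*

Suppose this fails for some $v$ and $e$. By compactness there is an $\epsilon>0$ such that, whenever $z\in A$ and $\|\psi H(z)-v\|<\epsilon$, fewer than $a$ indices satisfy $|\chi_iH(z)-e_i|<\epsilon$. We may take $\epsilon$ smaller than $\rho/4$ and than every $e_i$ and $1-e_i$.

Let $V$ be the open $\epsilon$-ball about $v$. Choose continuous maps $\pi_i:[0,1]\to[0,1]$ equal to 0 on $[0,e_i-\epsilon]$ and to 1 on $[e_i+\epsilon,1]$, and put $g_i=\pi_i\chi_iH$. Then $\Phi=(\psi H,g)$ is a map of pairs

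$$(B,\partial B)\times(K^{(a)},K^{(a)}\cap K_0)\longrightarrow(R^b,R^b\setminus V)\times(K,K_0).$$

As such it is homotopic to the inclusion. In the first factor we use the linear homotopy, which keeps the points over $\partial B$ out of $V$ by (3.4). In the second we move linearly from $g(s,t)$ to the coordinatewise minimum of $g(s,t)$ and $t$, and from there to $t$. This path stays in $K$, and its $i$-th coordinate remains 1 when $t_i=1$. By the Künneth formula, $\Phi$ therefore induces a non-zero map on $H_k$.

On the other hand, $g(z)\in K_0$ when $z\notin A$, because $y\ge\eta$. Also $g(z)\in K^{(a-1)}$ when $z\in A$ and $\psi H(z)\in V$. The image of $\Phi$ thus lies in

$$\big((R^b\setminus V)\times K\big)\ \cup\ (R^b\times K_0)\ \cup\ (V\times K^{(a-1)}).$$

This set is obtained from the union of its first two parts by attaching cells of dimension less than $k$. So $\Phi$ induces zero on $H_k$, and the contradiction proves (3.5).

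By (3.5) and Fubini's theorem, there is a set $F$ of $a$ indices for which the map $\varphi=(\psi,(\chi_i)_{i\in F})$ satisfies

$$\operatorname{vol}\varphi(H(A))\ge2^{-m}(\rho/2)^b .$$

The complex $B\times K^{(a)}$ has at most $3^m(4L\rho)^b$ cells of dimension $k$, and cells of lower dimension have images of measure zero. Hence the part of $A$ in some single $k$-cell has an image of volume at least $6^{-m}(8L)^{-k}$. The Lipschitz constant of $\varphi$ is at most $\max(L,1/\eta)$. Apply Lemma 2 to this cell with $c=\min\{\eta,6^{-m}(8L)^{-k}\}$. The resulting block lies at distance less than $\eta$ from $H(A)$, so it misses every $C_i$.

LEMMA 6. *For all $k\ge0$ and $m$ there is an $L(k,m)$, independent of $X$, with the following property. Suppose convex sets $C_1,\dots,C_m$ have the same nerve $N$ as their $R$-neighborhoods, where $R>0$, and that $h_k(N)\ne0$. Then there is a $k$-block of size at least $R$ and distortion $L(k,m)$ which misses every $C_i$.*

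*Proof.* Empty sets are allowed, so the statement covers smaller collections too. We use induction on $k$. If $k=0$, all the $C_i$ are empty and any point will do.

Let $k\ge1$. Then $N$ is not a simplex, so sufficiently large neighborhoods have a larger nerve. After doubling $R$ a number of times, we may assume that the $R$-neighborhoods still have nerve $N$ and the $2R$-neighborhoods do not. Set

$$L=\max_{b<k}L(b,2^m),\qquad\Lambda=12L+3,\qquad J=2^{2^m}.$$

For $j=1,\dots,J+1$, put $y_j=jR/(J+1)$ and $T_j=\Lambda^jR$. Let $M_j$ be the nerve of the collection

$$\{\,C_F(y_j)^{T_j}\mid F\in N\,\}.$$

The vertices of $M_j$ are thus the faces of $N$. The $M_j$ increase with $j$ and have at most $J$ faces, so $M_j=M_{j+1}$ for some $j\le J$. Write $M=M_j$, $y=y_j$, $y'=y_{j+1}$ and $T=T_j$.

Let $\mathcal P$ consist of those subcomplexes of $N$ which, as sets of vertices of $M$, are faces of $M$. It is closed under passage to subcomplexes. Since $C_F(y)$ decreases as $F$ increases, the subcomplex generated by any face of $M$ belongs to $\mathcal P$. Hence $\mathcal P$ covers $N$, and in the notation of Lemma 4,

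$$N_Q=\{A\subseteq N\setminus Q\mid Q\cup A\in M\}.\tag{3.6}$$

Take $Q$, $a$ and $b$ from that lemma.

Suppose first that $a=0$. Then $Q=\{\emptyset\}$ and $b=k$, and $N_Q$ is the nerve of the sets $C_F(y)^T$ for non-empty $F\in N$. Each of these lies in one of the sets $C_i'=C_{\{i\}}(y)^T$. Removing a set which is contained in another does not change the homotopy type of a nerve. Hence the nerve $N'$ of $C_1',\dots,C_m'$ has $h_k(N')\ne0$.

The $R$-neighborhoods of the $C_i'$ also have nerve $N'$, since $M_j=M_{j+1}$. Furthermore $C_i'\supseteq C_i^{2R}$, so $N'$ is strictly larger than $N$. In this case we begin again with the $C_i'$ in place of the $C_i$. As the nerve grows each time, this can happen only finitely often.

We may therefore suppose that $a\ge1$, so that $b<k$. Regard the non-empty convex set

$$W=\bigcap_{F\in Q}C_F(y)^T$$

as a space, and consider in it the convex sets

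$$W_F=W\cap C_F(y')^{3T},\qquad F\in N\setminus Q.$$

If $A\in N_Q$, the $W_F$ with $F\in A$ meet, by (3.6). Conversely, suppose their $12LT$-neighborhoods in $W$ meet. A common point lies in $C_F(y')^{\Lambda T}$ for all $F\in Q\cup A$. Then $Q\cup A\in M_{j+1}=M$, and so $A\in N_Q$. Thus the $W_F$ and their $12LT$-neighborhoods in $W$ both have nerve $N_Q$.

By induction, $W$ contains a $b$-block of size at least $12LT$ and distortion $L$ which misses all the $W_F$. For $F\notin N$ the set $C_F(y')$ is empty, since $y'\le R$. After all lengths are divided by $T$, the hypotheses of Lemma 5 therefore hold, with $y/T$ in place of $y$ and

$$\eta=(y'-y)/T=(J+1)^{-1}\Lambda^{-j}.$$

In the original metric we obtain a $k$-block of size $T\ge R$ which misses every $C_i$. Since $j\le J$, its distortion is bounded in terms of $k$ and $m$.

*Proof of Theorem 1.* By Lemma 3 there is an $R>0$ such that, for $r<k\le m$, the space $X$ has no $k$-block of distortion $L(k,m)$ and size at least $R$. The same then holds for its convex subsets.

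The nerves of the $jR$-neighborhoods of the given sets, for $j=0,\dots,2^m$, increase and have at most $2^m$ faces. Two consecutive ones must agree, say those for $t$ and $t+R$. Every subcollection of the $C_i^t$ then has the same nerve as its $R$-neighborhoods. By Lemma 6, that nerve has $h_k=0$ for all $k>r$. We may take $E(m)=2^mR$.

**4. Colorful intersections and inequalities.** In this section and the next, $X$ has rank at most $r$, and $k=r+1$. Although $E(m)$ must in general grow with $m$, the error in the following theorem does not depend on the number of sets.

THEOREM 3. *There is a constant $D$, depending only on $X$ and $r$, with the following property. Let $\mathcal C_1,\dots,\mathcal C_{r+1}$ be finite collections of convex sets, and suppose every selection of one set from each collection has a common point. Then some point is within $D$ of all the members of one collection.*

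Two lemmas are needed to remove the dependence on the number of sets. The first is an analogue of the dimension-free Helly theorem of [1], with finite rank in place of the inner product.

LEMMA 7. *There are an integer $q$ and a number $T_0>0$ with the following property. Let $Z\subseteq X$ be a non-empty convex set of diameter at most $2T$, where $T\ge T_0$. If every $q$ members of a finite collection of convex subsets of $Z$ meet, some point of $Z$ is within $T/2$ of all the members.*

*Proof.* Put

$$\epsilon_j=20^{j-k-1}T,\qquad n=2\cdot20^k,\qquad q_j=(n+1)^{k+1-j},\qquad q=q_1 .$$

Suppose there is no such point. We construct convex sets $Z=Z_1\supseteq\dots\supseteq Z_{k+1}$ such that every $q_j$ members meet in $Z_j$.

Given $Z_j$, choose $x_j\in Z_j$. For $1\le l\le n+1$, let $\tau(l)$ be the largest distance from $x_j$ to an intersection of $Z_j$ with at most $lq_{j+1}$ members. Then

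$$T/2<\tau(1)\le\dots\le\tau(n+1)\le2T,$$

so $\tau(l+1)<\tau(l)+\epsilon_j$ for some $l\le n$. Let $B_j$ be an intersection at which $\tau_j=\tau(l)$ is attained. The set

$$Z_{j+1}=\{x\in B_j\mid d(x,x_j)\le\tau_j+\epsilon_j\}$$

has the required property.

Let $A_j$ be the ball of radius $\tau_j-\epsilon_j$ about $x_j$, so that $d(A_j,B_j)\ge\epsilon_j$. Any point of $Z_{j+1}$ lies in $B_j$, and it can be brought into $A_j\cap Z_j$ by moving it at most $2\epsilon_j$ toward $x_j$.

Choose one set from each pair $A_j,B_j$. Start at a point of $Z_{k+1}$, and for $j=k,\dots,1$ make the move just described if $A_j$ was chosen. The final point is within $2\sum_{i<j}\epsilon_i<\epsilon_j/4$ of the $j$-th chosen set, for every $j$.

Consequently, for $0\le t<\epsilon_1/4$, the $t$-neighborhoods of the $2k$ sets $A_j^{\epsilon_j/4},B_j^{\epsilon_j/4}$ have as nerve the boundary of the $k$-dimensional cross-polytope. This is an $r$-sphere. With $T_0=5\cdot20^kE(2k)$, we have a contradiction to Theorem 1.

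LEMMA 8. *There is a constant $D_0$ such that, if every $k$ members of a finite collection of convex sets in $X$ meet, some point is within $D_0$ of them all.*

*Proof.* Intersect the sets with a ball $Z$ containing a point of each of their non-empty intersections, and work in the space $Z$. Let $\delta(l)$ be the supremum of $\inf_{x\in Z}\max_Cd(x,C)$ over all finite collections of convex subsets of $Z$ in which every $l$ members meet. It is finite because $Z$ is bounded.

Suppose every $k$ members meet, and apply Theorem 1 to any $qk$ of them. The resulting nerve is a simplex, since a minimal non-face would have at least $r+2$ vertices and would induce a sphere of dimension at least $r$. So every $qk$ of the $E(qk)$-neighborhoods meet, and

$$\delta(k)\le E(qk)+\delta(qk).$$

Next suppose every $qk$ members meet. Then every $k$ of the $q$-fold intersections meet. For $T=T_0+\delta(k)$, all these intersections therefore meet one ball of radius $T$ in $Z$. Applying Lemma 7 inside this ball, we get

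$$\delta(qk)\le\tfrac12(T_0+\delta(k)).$$

The two inequalities give $\delta(k)\le2E(qk)+T_0$, independently of $Z$. Any larger number serves as $D_0$.

*Proof of Theorem 3.* We use the following case of a theorem of Kalai and Meshulam [13]. If the vertices of a complex which is $r$-Leray over the rationals are divided into $r+1$ classes, and every selection of one vertex from each class is a face, then some class is a face.

Put $E=E(k^2)$ and $D=D_0+E$, and suppose the conclusion fails. By Lemma 8, each collection contains at most $k$ sets whose $E$-neighborhoods have no common point. Apply Theorem 1 to all these sets together, indexed separately for the different collections. In the resulting $r$-Leray nerve every selection is a face but no class is, which is impossible.

COROLLARY 1. *Let $I_1,\dots,I_{r+1}$ be non-empty finite collections of 1-Lipschitz convex functions on $X$. Then*

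$$\min_j\ \inf_x\ \max_{f\in I_j}f(x)\ \le\ D+\max_{f_1\in I_1,\dots,f_{r+1}\in I_{r+1}}\ \inf_x\ \max_jf_j(x).$$

*Proof.* Apply Theorem 3 to the sets $\{f\le\mu\}$, where $\mu$ is any real number exceeding the maximum on the right.

Infinite systems can be treated under a condition modeled on Rockafellar's asymptotic regularity [19; Definition 3].

COROLLARY 2. *Let $X$ be a complete CAT(0) space of rank at most $r$, and let $I_1,\dots,I_{r+1}$ be arbitrary non-empty collections of 1-Lipschitz convex functions. Assume, for each $j$, that any geodesic ray on which all the functions of $I_j$ are non-increasing extends to a line on which they are all constant. Let $\mu$ be real. Suppose that, for every $\epsilon>0$ and every selection $f_j\in I_j$, the $r+1$ inequalities $f_j(x)\le\mu+\epsilon$ have a common solution. Then for some $j$ there is a point $x$ with $f(x)\le\mu+D$ for all $f\in I_j$.*

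*Proof.* By Corollary 1 there is a $j$ for which all finite intersections of the sets $\{f\le\mu+D+\epsilon\}$, $f\in I_j$, $\epsilon>0$, are non-empty. Suppose the total intersection is empty. By [7; Theorem 1.1], the points at infinity common to these finite intersections then form a non-empty set $\Xi$ of intrinsic radius at most $\pi/2$.

On a ray toward $\xi\in\Xi$, each $f\in I_j$ is bounded above and hence non-increasing. The ray therefore extends to a line on which all these functions are constant. They are then bounded above, and so non-increasing, on every ray toward the other end of the line. That end thus belongs to $\Xi$. Every point of $\Xi$ is consequently at angle $\pi$ from another, contrary to the bound on the radius.

**5. Piercing and partition theorems.** We next carry over some combinatorial arguments from the exact theory, keeping track of the enlargements they require. Part (a) below follows Holmsen [10], part (b) follows Alon, Kalai, Matoušek and Meshulam [2], and part (c) follows Alon and Kleitman [3].

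THEOREM 4. *Let $X$ have rank at most $r$, and let $D$ be as in Theorem 3.*

(a) *For $0<\alpha\le1$ there is a $\beta(\alpha)>0$, depending only on $\alpha$ and $r$, with the following property. If convex sets $C_1,\dots,C_n$ have a common point for at least $\alpha n^{r+1}$ of the ordered $(r+1)$-tuples of indices, then some point is within $3D$ of at least $\beta(\alpha)n$ of the sets.*

(b) *For every $\epsilon>0$ and every finite list of $n$ points of $X$, there is a finite set which comes within $6D$ of each convex set containing at least $\epsilon n$ entries of the list. Its size is bounded in terms of $\epsilon$ and $r$.*

(c) *Let $p\ge r+1$. Suppose a finite collection of non-empty convex sets has, among any $p$ members, some $r+1$ with a common point. Then there is a finite set which comes within $9D$ of every member. Its size is bounded in terms of $p$ and $r$.*

*Proof.* (a). Put $\alpha_k=\alpha$, $\alpha_{j-1}=(\alpha_j/(2k))^k$ and $\beta=\alpha_1/2$, and suppose the conclusion fails. Call a group or tuple of indices *$t$-separated* if the corresponding $t$-neighborhoods have no common point.

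From any set $S$ of indices, remove disjoint $2D$-separated groups of size at most $k$ for as long as possible. By Lemma 8 at most $\beta n$ indices remain, so at least $(|S|-\beta n)/k$ groups were removed. Take any sequence of $k$ of these groups, repetitions allowed. Theorem 3, applied to the $D$-neighborhoods, shows that some selection from the sequence is $D$-separated. Different sequences give different selections. Hence $S^k$ contains at least

$$\big(\max\{0,|S|-\beta n\}/k\big)^k\tag{5.1}$$

tuples which are $D$-separated.

Let $U_k$ be the set of intersecting $k$-tuples. Suppose a set $U_j$ of at least $\alpha_jn^j$ tuples of length $j$ has been defined. For each tuple $u$ of length $j-1$, put $S_u=\{i\mid(u,i)\in U_j\}$. By (5.1) and Jensen's inequality, $S_u^k$ contains on average at least $\alpha_{j-1}n^k$ tuples which are $D$-separated. So there is a $D$-separated tuple $\tau_j$ for which

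$$U_{j-1}=\{u\mid\tau_j\in S_u^k\}$$

has at least $\alpha_{j-1}n^{j-1}$ elements. Continuing down to $j=1$, we obtain $D$-separated tuples $\tau_1,\dots,\tau_k$ all of whose selections belong to $U_k$. This contradicts Theorem 3.

(b). Choose integers $l\ge k/\beta(1/2)$ and $a$ with $(1-l^{-k})^a\le1/2$. Given a list of $a$ points, associate to each of its $l^a$ colorings the hull of the entries of the first color. With probability at least $1/2$, any $k$ independent random colorings give some one entry the first color. By (a), some point $x$ is within $3D$ of a fraction $\beta(1/2)$ of these hulls. By symmetry among the colors, some coloring has $k$ classes whose hulls are all within $3D$ of $x$.

It follows that any list of $ka$ points can be split into $k$ groups of $a$ whose hulls have intersecting $3D$-neighborhoods. So $k$ independent random $a$-tuples from any finite list have this property with probability at least $1/(ka)!$. Applying (a) once more, we find a point within $6D$ of the hulls of a fraction $c=\beta(1/(ka)!)$ of all the $a$-tuples from that list.

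Now build the required set one point at a time. Suppose a convex set $C$ contains at least $\epsilon n$ entries and is farther than $6D$ from all points chosen so far. Apply the preceding statement to the entries in $C$. The new point is within $6D$ of the hulls of at least $c(\epsilon n)^a$ tuples, none of which was within $6D$ of an earlier point. The process stops after at most $c^{-1}\epsilon^{-a}$ steps.

(c). In any list of $pk$ members, either one member occurs $k$ times or $p$ different members occur. In both cases some $k$ entries meet. Hence, for any rational probability distribution on the collection, $k$ independent members meet with probability at least $\alpha=\binom{pk}{k}^{-1}$. By (a), applied with repetitions, some point is within $3D$ of members of total weight at least $\beta(\alpha)$.

The points of $X$ have only finitely many patterns of membership in the $3D$-neighborhoods. The minimax theorem for rational matrices therefore gives a finite list of points such that each $3D$-neighborhood contains at least a fraction $\beta(\alpha)$ of the entries. Apply (b) to this list with $\epsilon=\beta(\alpha)$.

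The next result uses Theorem 1 directly. The number of points is the one found by Karasev [14] for maps of a simplex into an $r$-dimensional space.

THEOREM 5. *Let $X$ have rank at most $r$, let $\ell$ be a prime, and put $n=(r+1)\ell$. Any $n$ points of $X$ can be divided into $\ell$ classes whose hulls all come within $E(2^n)$ of one point. In particular, any $2r+2$ points can be divided into two classes whose hulls are a bounded distance apart.*

*Proof.* Take coefficients in the field with $\ell$ elements. For each non-empty $A\subseteq\{1,\dots,n\}$, let $C_A$ be the $t$-neighborhood of the hull of the corresponding points. By Theorem 1 we can choose $t\le E(2^n)$ so that the nerve $N$ of the $C_A$ is $r$-Leray. The Mayer–Vietoris sequence shows that the link of a vertex in an $r$-Leray complex is $r$-Leray. By iteration, so is the link of every face.

We construct an augmented chain complex $P$ in degrees $0,\dots,r$, with a basis labeled by the non-empty intersections $C$ of the sets $C_A$. We require that, for each $C$, the basis elements with labels contained in $C$ span an acyclic subcomplex $P(C)$.

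Proceed in order of inclusion. The elements with labels strictly contained in $C$ span the sum of the complexes $P(C\cap C_A)$, taken over those $A$ for which $\emptyset\ne C\cap C_A\ne C$. Intersections of these complexes are acyclic or zero. By the nerve theorem, their sum has the reduced homology of the link in $N$ of the face $\{A\mid C\subseteq C_A\}$. This homology lies in degrees $-1,\dots,r-1$. We kill a basis of it by adding elements with label $C$, and these have degree at most $r$. At the end $P=P(C_{\{1,\dots,n\}})$ is itself acyclic.

By the acyclic carrier theorem, there is an augmentation-preserving chain map $\varphi$ from the simplex on $n$ vertices to $P$ which sends each face $A$ into $P(C_A)$. Let $S$ be the cellular chain complex spanned by the products $A_1\times\dots\times A_\ell$ of pairwise disjoint non-empty faces. It has dimension $n-\ell=r\ell$ and no reduced homology in lower degrees [5]. The cyclic group $\Gamma$ of order $\ell$ acts freely on it by permuting factors. We can thus extend $S$ to a free resolution $\hat S$ of the trivial module by adding terms in degrees above $r\ell$.

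Let $P'\subseteq P^{\otimes\ell}$ be the sum of the complexes $P(C_{A_1})\otimes\dots\otimes P(C_{A_\ell})$ for pairwise disjoint $A_j$. Suppose the theorem fails. Then $P'$ contains no basis tensor of the form $e\otimes\dots\otimes e$, since the label of $e$ would be contained in all the $C_{A_j}$. As $\ell$ is prime, $P'$ is a complex of free modules over the group algebra of $\Gamma$.

The equivariant map $\varphi^{\otimes\ell}:S\to P'$ annihilates the reduced cycles of degree $r\ell$, because $P^{\otimes\ell}$ is acyclic and vanishes above that degree. So it extends by zero to $\hat S$. Since $P'$ is free, it admits an equivariant augmentation-preserving map back to $\hat S$. The composite is equivariantly homotopic to the identity of $\hat S$, yet it vanishes in high degrees. This contradicts the fact that $\Gamma$ has non-zero homology mod $\ell$ in every degree.

**6. Positive definite matrices.** We close with a case in which the results can be stated without any geometric language. Call a set of real $n\times n$ matrices *$\gamma$-bounded* if there is one Euclidean norm on $R^n$ in which they all have operator norm at most $\gamma$. For $\gamma=1$ this means that they share a weak quadratic Lyapunov function.

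THEOREM 6. *For each $n\ge2$ there is a constant $\gamma$ for which the following statements hold for finite sets of invertible $n\times n$ matrices.*

(a) *If $n$ sets are given, and every selection of one matrix from each is 1-bounded, then one of the sets is $\gamma$-bounded.*

(b) *Let $p\ge n$. Suppose each member of a set is 1-bounded by itself, and that among any $p$ members some $n$ form a 1-bounded set. Then the set is a union of $\gamma$-bounded subsets whose number is bounded in terms of $p$ and $n$.*

*Proof.* Let $X$ be the space of positive definite symmetric matrices of determinant 1, with $d(Q,Q')$ equal to the Frobenius norm of $\log(Q^{-1/2}Q'Q^{-1/2})$. It is a CAT(0) space of rank $n-1$. Its geodesics are the weighted geometric means, which are monotone in both arguments and commute with congruences [6]. Hence

$$C_A=\{Q\in X\mid A^{\mathsf T}QA\preceq Q\}$$

is closed and convex for every invertible $A$. If $Q'\in C_A$ and $d(Q,Q')\le t$, then $e^{-t}Q'\preceq Q\preceq e^tQ'$, and so $A^{\mathsf T}QA\preceq e^{2t}Q$. Theorems 3 and 4(c) now give both statements with $\gamma=e^{9D}$.

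Applied to the linear inequalities defining the $C_A$, the Euclidean colorful Helly and $(p,q)$-theorems give these conclusions with $\gamma=1$, but with $n(n+1)/2$ in place of $n$ in the hypotheses. The factor $\gamma$ is the cost of replacing the dimension by the rank.
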